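\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\I}{\bm I}
\newcommand{\Sg}{\bm\Sigma}
\newcommand{\al}{\bm\alpha}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Energy Beamforming to Many Nodes with Self-Powered Signaling: Exact Large-Array Limits under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy access point (E-AP) of a wirelessly-powered network learns its channels from signals that the nodes pay for with harvested energy. We determine how much beamforming gain survives this payment as the number $M$ of antennas grows. We assume reciprocal i.i.d.\ Rayleigh fading, finitely many classes of nodes, and free noiseless downlink probes. When the class sizes are proportional to $M$, we find the exact region of net gains over all interactive protocols with $o(M)$ signaling rounds. The region is given by an optimization over triangular matrices. It is attained by a policy in which the nodes echo what they receive and no channel vector is estimated. For identical nodes, this policy strictly outperforms pilot training of any length, and it has a net beamforming gain even where pilots have none. When there are $o(M)$ nodes, the best net gain at round-trip gain $\kappa<1$ is $\kappa^{-1}\ln\frac1{1-\kappa}$, with no restriction on the number of rounds. Under a slack condition and with unbounded batteries, these results give the asymptotic minimum energy that stabilizes a multi-hop network, provided that the network has $o(M)$ nodes or is symmetric within its classes.
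\end{abstract}

\section{Introduction}
Radio frequency energy transfer allows a network of small devices to run without battery replacement. Its main obstacle is path loss, and the standard remedy is an antenna array that steers energy toward the devices \cite{ZCZ}. Steering requires channel state information (CSI). In a wirelessly-powered communication network (WPCN), the signals that carry this information are powered by the beam they help to form. The useful output of the array is therefore the harvested energy minus the signaling energy.

Movahednasab \emph{et al.} \cite{source} ask for the least energy with which an energy access point (E-AP) can stabilize a multi-hop WPCN. Their controller approaches this minimum by transmitting along the principal eigenvector of a weighted channel matrix. The analysis takes the whole matrix as known and leaves out the cost of reporting it. Their simulations show that the energy consumption depends on the pilot energy, but this energy is not drawn from the batteries. This leaves open what the minimum is when the network pays for its own channel knowledge.

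Zeng and Zhang \cite{ZZ} introduce the net harvested energy of a point-to-point link and optimize it over uplink pilots. Pilot-based designs for large arrays are studied in \cite{Yang,Kashyap,Khan}, and \cite{Lee} lets all users share one pilot. Limited feedback is considered in \cite{Chen,Xu}. For large populations of devices, \cite{Lopez,Monteiro} dispense with instantaneous CSI. These works analyze particular methods of acquiring the channel, or of avoiding its acquisition. They do not bound what another method could achieve.

In this work, the acquisition protocol is itself optimized. The E-AP has $M$ antennas and serves $N$ nodes over reciprocal i.i.d.\ Rayleigh channels. Downlink probes are free and noiseless, while each uplink symbol is noisy and is paid for by its sender. The nodes form finitely many classes, each with a round-trip gain $\kappa$. Net gains are normalized so that a blind beam gives one. As $M\to\infty$, we obtain the following results.

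The main result (Theorems \ref{th:ach} and \ref{th:conv}) is the exact region of net gains when the class sizes are proportional to $M$ and the signaling takes a growing but $o(M)$ number of rounds. For identical nodes with $N/M\to c$, the largest net gain per node is
\begin{equation}\label{eq:F}
F(\kappa,c)=\sup_{\bm A}\Big\{\nrm{\I+\bm A}^2-\frac1\kappa\tr\big[\bm A^H\bm A(\I-c\bm A^H\bm A)^{-1}\big]\Big\},
\end{equation}
where $\bm A$ ranges over strictly upper triangular matrices of all sizes with $c\nrm{\bm A}^2<1$. The converse covers nonlinear, adaptive and randomized protocols. The optimum is approached by a linear \emph{echo policy}, whose number of rounds for a given accuracy does not grow with $M$.

Theorem \ref{th:pilot} shows that pilots of any length achieve only $1+([1-\kappa^{-1/2}]^+)^2/c$, which is strictly below \eqref{eq:F} for all $\kappa$ and $c$. As $\kappa$ grows, pilots saturate at $1+1/c$. In contrast, \eqref{eq:F} approaches the free-CSI gain $(1+c^{-1/2})^2$ with a gap of exact order $\kappa^{-1/2}$.

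For $N=o(M)$ and $\kappa<1$, Theorem \ref{th:sparse} gives the optimum in closed form as $\kappa^{-1}\ln\frac1{1-\kappa}$. Its converse allows any number of rounds, and it allows each node to know its own channel. Finally, Theorem \ref{th:net} gives the minimum stabilizing energy with paid signaling, for arbitrary topologies when $N=o(M)$ and for class-symmetric networks when $N$ is proportional to $M$. It assumes a slack condition and unbounded batteries.

Several ingredients are known. Back-and-forth transmission is used to find the dominant modes of a MIMO link in \cite{Dahl,Ogbe}. The closest scheme to ours is that of \cite{Ghauch}, which combines echoing with the Arnoldi iteration. Our analysis uses the Gaussian conditioning method of \cite{Bolthausen,Bayati}, which also underlies lower bounds for iterative algorithms \cite{Simchowitz,Celentano}. Lemma \ref{lem:cond} can be viewed as a noisy, controlled version of the bidiagonal model in \cite{Dumitriu}. Building a vector from small orthogonal increments follows \cite{Montanari}, and the rule in Theorem \ref{th:sparse} is a discrete F\"ollmer drift \cite{Lehec}. To our knowledge, the exact trade-off between signaling energy and beamforming gain, and the optimality of echoing for it, have not been established before.

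Section \ref{sec:model} describes the model. Section \ref{sec:policy} presents the echo policy and the main result. Section \ref{sec:compare} compares it with pilots and with longer protocols, and Section \ref{sec:net} treats the multi-hop network. Section \ref{sec:impl} discusses implementation, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

Notation: Vectors and matrices are in boldface, and $(\cdot)^H$ is the conjugate transpose. We write $\nrm\cdot$ for the Euclidean or spectral norm, $\nrm\cdot_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $[x]^+=\max\{x,0\}$. A Cholesky factor is upper triangular with a positive diagonal. Limits are for $M\to\infty$ unless stated otherwise.

\section{System Model}\label{sec:model}
We use the network of \cite{source} with Rayleigh energy links, and we model its channel estimation interval explicitly.

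\textbf{Energy Transmission.}
The channel of node $n$ is $\sqrt{\beta_n}\bm h_n\in\mathbb C^M$ in both directions. The matrix $\bm H=[\bm h_1,\dots,\bm h_N]$ has i.i.d.\ $\CN(0,1)$ entries. It is drawn afresh in each time-slot, independently of everything else. Let $E_0$ be the energy radiated in a whole slot at peak power. In each slot the E-AP chooses a unit vector $\bm w$ and radiates $\phi E_0$, where $\phi\in[0,1]$. Node $n$ harvests $\omega_n\phi|\bm h_n^H\bm w|^2$, where $\omega_n=\eta\beta_nE_0$ and $\eta$ is the conversion efficiency. Transmission of several beams is covered by a random choice of $\bm w$.

\textbf{Signaling.}
A slot begins with $T$ rounds of signaling. In round $k$, the E-AP sends a probe $\bm v_k$, and node $n$ observes $\bm h_n^H\bm v_k$. Each node then sends a symbol $x_{k,n}$, and the E-AP receives
\begin{equation}
\bm y_k=\bm H\bm x_k+\bm\xi_k,\qquad \bm\xi_k\sim\CN(0,\I_M),
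\end{equation}
with independent noise in each round. The symbols are normalized by the path loss and by the noise level $\sigma^2$. With $\psi_n=\sum_k|x_{k,n}|^2$, node $n$ thus spends the energy $\sigma^2\psi_n/\beta_n=\omega_nM\psi_n/\kappa_n$, where
\begin{equation}
\kappa_n\triangleq\eta M\beta_n^2E_0/\sigma^2
\end{equation}
is its \emph{round-trip gain}. The duration of the signaling and the energy of the probes are neglected.

Let $\Omega$ be side information that is independent of the current $\bm H$ and noise, and known to everyone. It may include the past of the network, the battery and queue levels, and any randomization. We distinguish three kinds of protocols.
\begin{itemize}
\item In a \emph{$T$-round protocol}, $\bm v_k$ is a function of $(\Omega,\bm y_1,\dots,\bm y_{k-1})$. The symbol $x_{k,n}$ is a function of the same variables and of $\bm h_n^H\bm v_1,\dots,\bm h_n^H\bm v_k$. The pair $(\phi,\bm w)$ is a function of $(\Omega,\bm y_1,\dots,\bm y_T)$. All these functions are arbitrary measurable maps.
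\item In a \emph{pilot protocol}, $T$ is any finite number and $\bm x_k$ depends only on $(\Omega,\bm y_1,\dots,\bm y_{k-1})$. This includes orthogonal, shared and adaptively scheduled pilots.
\item In an \emph{unrestricted protocol}, $T$ is any finite number and $x_{k,n}$ may also depend on all of $\bm h_n$. This includes coded feedback.
\end{itemize}
The \emph{duty} of a protocol and the \emph{net gain} of node $n$ are
\begin{equation}
q\triangleq\E\{\phi\},\qquad \Gamma_n\triangleq\E\big\{\phi|\bm h_n^H\bm w|^2-M\psi_n/\kappa_n\big\}.
\end{equation}

There are $m$ classes of nodes, with $m$ fixed. Class $j$ has $N_j$ nodes with fixed positive parameters $(\kappa_j,\omega_j)$, and $N_j/M\to c_j\in[0,\infty)$. We write $\bar\Gamma_j$ for the average of $\Gamma_n$ over class $j$. Holding $\kappa_j$ and $\omega_j$ fixed corresponds to a fixed power per antenna and path gains proportional to $1/M$. In other words, the larger array is used to extend the range.

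\textbf{Data Transmission.}
The data links have an i.i.d.\ state $\zeta(t)$, which the controller knows. In slot $t$, the controller gives a fraction $\tau(t)\le1-\phi(t)$ of the slot to data. It selects the link powers from a finite set and divides each resulting link rate among the streams. The offered amounts of data and the data energy $d_n(t)$ of each node are proportional to $\tau(t)$. External arrivals are i.i.d. Rates and arrivals are bounded, and $d_n(t)$ is bounded uniformly in $M$. Each node that may forward stream $s$ keeps an initially empty queue
\begin{equation}\label{eq:queue}
U_{n,s}(t+1)=[U_{n,s}(t)-\mu^{\rm out}_{n,s}(t)]^++\mu^{\rm in}_{n,s}(t),
\end{equation}
where $\mu^{\rm out}_{n,s}$ and $\mu^{\rm in}_{n,s}$ are the offered outflow and inflow, the latter including arrivals.

\textbf{Network Controller.}
The batteries are unbounded and start empty. The signaling and data energy that a node spends in a slot may not exceed its battery level at the start of that slot. A policy is \emph{stabilizing} if the time average of $\sum_{n,s}\E\{U_{n,s}(t)\}$ stays bounded. We let $q^{\rm opt}_M$ be the infimum, over stabilizing policies, of the limit superior of the time average of $\E\{\phi(t)\}$. The minimum energy per slot is $E_0q^{\rm opt}_M$.

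\section{The Proposed Echo Policy}\label{sec:policy}
A \emph{design} consists of an integer $J$, a unit vector $\al\in\mathbb C^J$, and strictly upper triangular $J\times J$ matrices $\bm A_1,\dots,\bm A_m$ such that
\begin{equation}\label{eq:S}
\bm S\triangleq\sum_{j}c_j\bm A_j^H\bm A_j\prec\I .
\end{equation}
Let $\bm R$ be the inverse of the Cholesky factor of $\I-\bm S$, so that $\bm R^H(\I-\bm S)\bm R=\I$. Define the strictly upper triangular matrices
\begin{equation}
\bm C_j\triangleq(\I+\bm A_j)^{-1}\bm A_j\bm R .
\end{equation}
The echo policy runs for $J$ rounds as follows.

\textbf{Probing in round $k$:} For $k\ge2$, the E-AP sends the vector $\bm u_{k-1}$ formed in the previous round. Node $n$ stores $z_{k-1,n}=\bm h_n^H\bm u_{k-1}$.

\textbf{Echoing in round $k$:} A node $n$ of class $j$ sends
\begin{equation}\label{eq:echo}
x_{k,n}=\frac1{\sqrt M}\sum_{i<k}z_{i,n}[\bm C_j]_{ik}.
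\end{equation}
In particular, all nodes are silent in round one.

\textbf{Orthogonalization in round $k$:} The E-AP takes the component of $\bm y_k$ orthogonal to $\bm u_1,\dots,\bm u_{k-1}$ and normalizes it to obtain $\bm u_k$.

\textbf{Energy transmission:} The E-AP uses $\phi=1$ and $\bm w=\sum_k\alpha_k\bm u_k$.

\subsection{Discussion of the Policy}
A weak pilot adds a small coherent term to the field at its sender. The phase of this term is unrelated to that of the field already present. The gain is therefore quadratic in the pilot amplitude, as is the cost, and for $\kappa\le1$ the cost is at least as large. An echo is sent in phase with the field that the node has measured. Its gain is linear in the amplitude while its cost is still quadratic, so a weak enough echo is always profitable.

All nodes echo in the same symbols, and each one acts as additional noise for the others. The matrix $\bm S$ measures this load. The analysis shows that it is the only coupling between the nodes that remains in the limit.

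\subsection{Performance Analysis}
We begin with an exact description of what adaptive signaling reveals about $\bm H$. Consider $J\le M$ steps, and let $\mathcal F_k$ be generated by $\Omega$ and everything revealed in the first $k$ steps. Each step has one of two prescribed types.
\begin{itemize}
\item In a \emph{probe step}, an $\mathcal F_{k-1}$-measurable unit vector $\bm u_k$ orthogonal to $\bm u_1,\dots,\bm u_{k-1}$ is chosen. We set $\bm x_k=0$.
\item In an \emph{uplink step}, an $\mathcal F_{k-1}$-measurable $\bm x_k$ is sent and $\bm y_k$ is revealed. The vector $\bm u_k$ is obtained from $\bm y_k$ by orthogonalization, as above.
\end{itemize}
In both cases, $\bm z_k=\bm H^H\bm u_k$ is then revealed. Define
\begin{equation}\label{eq:b}
\Sg_k=\Big(\I+\sum_{i\le k}\bm x_i\bm x_i^H\Big)^{-1},\qquad s_k=1+\bm x_k^H\Sg_{k-1}\bm x_k,\qquad \bm b_k=\frac{\Sg_{k-1}\bm x_k}{\sqrt{s_k}},
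\end{equation}
and let $\bm X,\bm B,\bm Z$ be the $N\times J$ matrices with columns $\bm x_k,\bm b_k,\bm z_k$.

\begin{lemma}\label{lem:cond}
We have
\begin{equation}\label{eq:z}
\bm z_k=\sqrt{\chi_k}\,\bm b_k+\Sg_k^{1/2}\bm g_k ,
\end{equation}
where $(\chi_k,\bm g_k)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, and $\bm g_k\sim\CN(0,\I_N)$. Here $\chi_k\sim{\rm Gamma}(M-k+1,1)$ in an uplink step and $\chi_k=M$ in a probe step. With $\bm G=[\bm g_1,\dots,\bm g_J]$ and $\bm\Delta={\rm diag}(\sqrt{\chi_k/M})$,
\begin{equation}\label{eq:Z}
\bm Z=\sqrt M\bm B\bm\Delta+\bm G+\bm E,\qquad \E\{|[\bm E]_{nk}|^2\}\le\E\{\psi_n\}.
\end{equation}
Moreover, $\nrm{\bm B}<1$ and
\begin{equation}\label{eq:XB}
\bm X\bm X^H=\bm B(\I-\bm B^H\bm B)^{-1}\bm B^H,\qquad \bm B=\bm X\hat{\bm R}^{-1},
\end{equation}
where $\hat{\bm R}$ is the Cholesky factor of $\I+\bm X^H\bm X$.
\end{lemma}
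\begin{proof}See Appendix \ref{app:cond}.\end{proof}

The value of a design for class $j$ is defined as
\begin{equation}\label{eq:Phi}
\Phi_j\triangleq\nrm{(\I+\bm A_j)\al}^2-\frac1{\kappa_j}\tr\big[\bm A_j(\I-\bm S)^{-1}\bm A_j^H\big].
\end{equation}

\begin{theorem}\label{th:ach}
Let $c_1,\dots,c_m\ge0$ and fix a design. Under the echo policy, $\Gamma_n\to\Phi_j$ uniformly over the nodes $n$ of each class $j$.
\end{theorem}
\begin{proof}See Appendix \ref{app:ach}.\end{proof}

Let $\mathcal R\subset\mathbb R^m$ be the closed convex hull of all vectors that are coordinatewise at most $(\Phi_1,\dots,\Phi_m)$ for some design. For $\bm\theta\in(0,\infty)^m$, let $F_{\bm\theta}$ be the supremum of $\sum_j\theta_j\Phi_j$ over designs. The next theorem shows that no short protocol does better.

\begin{theorem}\label{th:conv}
Suppose that all $c_j>0$ and $T=o(M)$. For each $\bm\theta\in(0,\infty)^m$, uniformly over $T$-round protocols,
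\begin{equation}\label{eq:conv}
\sum_j\theta_j\bar\Gamma_j\le qF_{\bm\theta}+o(1).
\end{equation}
This holds even if all probe observations are given to the E-AP and to every node at no cost. If also $T\to\infty$, then $\mathcal R$ is exactly the set of vectors $\bm f$ for which some sequence of $T$-round protocols with duty one gives each node of each class $j$ a net gain of at least $f_j-o(1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

For one class, maximizing \eqref{eq:Phi} over $\al$ gives \eqref{eq:F}, and $\mathcal R=(-\infty,F(\kappa,c)]$.

\section{Comparison with Pilots and with Longer Protocols}\label{sec:compare}
\subsection{Pilots and Free CSI}
Consider identical nodes. With free CSI, the best beam is the principal eigenvector of $\bm H\bm H^H$. Its gain per node is $\nrm{\bm H}^2/N$, which tends to $(1+c^{-1/2})^2$ by the classical limit for the norm of a Gaussian matrix \cite{Geman}.

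\begin{theorem}\label{th:pilot}
Let $m=1$ and $c>0$.
\begin{enumerate}
\item Pilot protocols of any length satisfy, uniformly, $\bar\Gamma_1\le qF_{\rm pil}+o(1)$, where
\begin{equation}
F_{\rm pil}\triangleq1+\frac{([1-\kappa^{-1/2}]^+)^2}{c}.
\end{equation}
One shared pilot attains $F_{\rm pil}$ in the limit.
\item For every $\kappa>0$, two rounds of the echo policy give
\begin{equation}\label{eq:two}
F(\kappa,c)\ge\max_{0\le a<c^{-1/2}}\Big\{1+\frac{a^2}2+a\sqrt{1+\frac{a^2}4}-\frac{a^2}{\kappa(1-ca^2)}\Big\}>F_{\rm pil}.
\end{equation}
\item For fixed $c$ and $\kappa\to\infty$, we have $(1+c^{-1/2})^2-F(\kappa,c)=\Theta(\kappa^{-1/2})$. A design with $O(\kappa^{1/4})$ rounds attains this order.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:pilot}.\end{proof}

The free-CSI gain is $1+2/\sqrt c+1/c$. At any fixed round-trip gain, pilots miss the whole middle term. This term is the main benefit of beamforming when the nodes outnumber the antennas.

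As an example, take $c=1$. At $\kappa=1$, pilots give $1$, while $a=0.5$ in \eqref{eq:two} gives more than $1.30$. At $\kappa=100$, pilots give $1.81$, while $a=0.95$ gives more than $2.40$. As $\kappa\to\infty$, the pilot gain tends to $2$ and the optimal gain tends to $4$.

\subsection{Unrestricted Protocols}
Define
\begin{equation}
\gamma(\kappa)\triangleq\frac1\kappa\ln\frac1{1-\kappa}\quad(0<\kappa<1),\qquad \gamma_J(\kappa)\triangleq\sum_{i=0}^{J-1}\frac1{J-\kappa i}\quad(0<\kappa\le1),
\end{equation}
and set $\gamma(\kappa)=\infty$ for $\kappa\ge1$. As $J\to\infty$, we have $\gamma_J(\kappa)\to\gamma(\kappa)$. Indeed, $\gamma_J$ is a Riemann sum for $\kappa<1$ and a harmonic sum for $\kappa=1$.

\begin{theorem}\label{th:sparse}
\leavevmode
\begin{enumerate}
\item If $\kappa_n<1$, then $\Gamma_n\le q\gamma(\kappa_n)+o(1)$, uniformly over $N$ and over all unrestricted protocols.
\item Let $N=o(M)$, fix $J$, and put $\tilde\kappa_n=\min\{\kappa_n,1\}$. The echo policy with $\alpha_k=J^{-1/2}$ and
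\begin{equation}\label{eq:rule}
x_{k,n}=\frac{\tilde\kappa_n}{J-\tilde\kappa_n(J-k+1)}\cdot\frac{z_{1,n}+\dots+z_{k-1,n}}{\sqrt M},\qquad 2\le k\le J,
\end{equation}
gives $\Gamma_n\ge\gamma_J(\tilde\kappa_n)-o(1)$ to all nodes simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sparse}.\end{proof}

Thus, when $N=o(M)$, the nodes with $\kappa_n<1$ do not compete for the beam. Each can approach the gain that it would obtain if it were alone. The rule \eqref{eq:rule} depends on neither the backlogs nor the other nodes.

\section{Minimum Energy of the Multi-Hop Network}\label{sec:net}
A \emph{stationary data policy} chooses the data fraction, powers and rates as a randomized function of $\zeta(t)$, without regard to the batteries \cite{Neely}. Let $\mathcal D_M$ be the set of pairs $(q,\bm d)$, with $q\in[0,1]$, for which such a policy satisfies
\begin{equation}\label{eq:flow}
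\E\{\mu^{\rm in}_{n,s}\}\le\E\{\mu^{\rm out}_{n,s}\}\ \text{for all queues},\qquad \E\{\tau\}\le1-q,\qquad \E\{d_n(t)\}=d_n .
\end{equation}
This convex set depends only on the data network. We consider two regimes, each with a set $\mathcal V_M$ of net gain vectors.

\textbf{Sparse regime:} Here $N=o(M)$, the topology is arbitrary, and policies may use unrestricted protocols. Let $\mathcal V_M=\{\bm f\in[0,\infty)^N: f_n\le\gamma(\kappa_n)\ \forall n\}$.

\textbf{Dense regime:} Here all $c_j>0$, and policies use $T$-round protocols with $T\to\infty$ and $T=o(M)$. The network is \emph{class-symmetric}, meaning that averaging $\bm d$ within each class maps $\mathcal D_M$ into itself. By convexity, this holds when the classes are the orbits of a symmetry group of the data network. Examples are identical multi-hop clusters, and concentric rings with rotation-invariant links and traffic. Let $\mathcal V_M$ consist of the nonnegative vectors that are constant on each class and whose class values lie in $\mathcal R$.

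In either regime, define
\begin{equation}\label{eq:prog}
q^\star_M\triangleq\inf\big\{q:\ (q,\bm d)\in\mathcal D_M,\ \bm f\in\mathcal V_M,\ d_n\le q\,\omega_nf_n\ \ \forall n\big\}.
\end{equation}
The \emph{slack condition} requires a constant $\epsilon_0>0$ with the following property. For each $M$, some stationary data policy satisfies the flow inequalities in \eqref{eq:flow} strictly, with a pair $(q,\bm d)$ and an $\bm f\in\mathcal V_M$ such that $q\ge\epsilon_0$ and $d_n/\omega_n+\epsilon_0\le qf_n$ for all $n$.

The next lemma turns an average energy balance into a policy that respects the batteries.

\begin{lemma}\label{lem:real}
Fix $M$ and $q>0$. Suppose that a stationary data policy satisfies \eqref{eq:flow} with strict flow inequalities. Suppose also that a protocol with $\phi=1$ satisfies $q\omega_n\Gamma_n>d_n$ for all $n$. Then there is a stabilizing policy with long-run duty $q$ that uses no more signaling rounds than this protocol.
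\end{lemma}

\begin{theorem}\label{th:net}
In either regime, under the slack condition, $q^{\rm opt}_M-q^\star_M\to0$. The minimum is approached by time sharing among echo policies and a stationary data policy, with blind charging whenever a battery is low.
\end{theorem}
\begin{proof}See Appendix \ref{app:net} for both statements.\end{proof}

For example, suppose that the time constraint in \eqref{eq:flow} is inactive. In the sparse regime, \eqref{eq:prog} selects the routes and powers that minimize $\max_nd_n/(\omega_n\gamma(\kappa_n))$. Only the nodes with $\kappa_n<1$ contribute to this maximum. In the dense regime with one class, the limiting duty is the least feasible energy per node divided by $\omega F(\kappa,c)$.

\section{Implementation Issues and Limitations}\label{sec:impl}
Under the echo policy, a node stores fewer than $J$ complex numbers per slot and applies a fixed linear filter. The E-AP performs $O(MJ^2)$ operations, regardless of $N$. It never forms the channel matrix or separates the signals of different nodes. The policy of Lemma \ref{lem:real} uses the battery levels only to detect a low battery, which almost surely happens in finitely many slots.

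Our model charges only the radiated signaling energy. Echoing needs a phase-coherent receiver at each node, and we do not account for its circuit energy or its noise. The state of the data links is still taken as known. Unlike the controller of \cite{source}, the policy of Theorem \ref{th:net} uses the channel and traffic statistics. Line-of-sight components are not covered.

In the dense regime, we do not have a closed form for \eqref{eq:F}. Protocols with order $M$ or more rounds may exceed it. Apart from pilot protocols, they are bounded here only by the free-CSI gain and by part 1 of Theorem \ref{th:sparse}.

\section{Conclusion}\label{sec:concl}
We studied large-array energy beamforming over Rayleigh channels when the nodes pay for their uplink signaling. For a number of nodes proportional to the number of antennas, we found the exact net gain region of protocols with $o(M)$ rounds. For fewer nodes with round-trip gain below one, we found the optimum over protocols of any length. Linear echoing is optimal in both cases, and for identical nodes in the proportional regime it strictly outperforms all pilot training. These limits determine the asymptotic minimum stabilizing energy of sparse networks and of dense class-symmetric networks that have slack.

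\appendices

\section{Proof of Lemma \ref{lem:cond}}\label{app:cond}
We prove the following statement by induction. Given $\mathcal F_k$, if $(\bm e_i)$ is an $\mathcal F_k$-measurable orthonormal basis of the orthogonal complement of $\bm u_1,\dots,\bm u_k$, then the vectors $\bm H^H\bm e_i$ are i.i.d.\ $\CN(0,\Sg_k)$. By unitary invariance, the statement holds for all such bases if it holds for one. It is true for $k=0$.

In a probe step, choose a basis that contains $\bm u_k$. Since $\Sg_k=\Sg_{k-1}$ and $\bm b_k=0$, both \eqref{eq:z} and the induction step follow.

In an uplink step, condition on $\mathcal F_{k-1}$. For $i<k$, we have $\bm u_i^H\bm y_k=\bm z_i^H\bm x_k+\bm u_i^H\bm\xi_k$. This is a known quantity plus independent noise, so it carries no information about $\bm H$. For a basis $(\bm e_i)$ of the complement of $\bm u_1,\dots,\bm u_{k-1}$, the observations
\[
\bm y_k^H\bm e_i=\bm x_k^H(\bm H^H\bm e_i)+\bm\xi_k^H\bm e_i
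\]
are i.i.d.\ $\CN(0,s_k)$. Gaussian regression gives
\[
\bm H^H\bm e_i=\Sg_{k-1}\bm x_k\,(\bm y_k^H\bm e_i)/s_k+\bm r_i .
\]
The residuals $\bm r_i$ are independent of $\bm y_k$ and i.i.d.\ Gaussian with covariance $\Sg_{k-1}-\bm b_k\bm b_k^H$. By the Sherman--Morrison formula, this covariance is $\Sg_k$.

Now condition also on $\bm y_k$, and rotate the basis so that its first vector is $\bm u_k$. The residuals remain i.i.d. The regression term vanishes for every basis vector except $\bm u_k$. For that vector, $\bm y_k^H\bm u_k=\sqrt{s_k\chi_k}$ with $\chi_k\sim{\rm Gamma}(M-k+1,1)$. This proves \eqref{eq:z} and the induction step.

Column $k$ of $\bm E$ is $(\Sg_k^{1/2}-\I)\bm g_k$, and $\Sg_k$ is $\mathcal F_{k-1}$-measurable. The bound in \eqref{eq:Z} therefore follows from
\[
(\I-\Sg_k^{1/2})^2\preceq\I-\Sg_k\preceq\bm X\bm X^H .
\]
Summing the covariance updates gives $\I-\bm B\bm B^H=(\I+\bm X\bm X^H)^{-1}$. This implies $\nrm{\bm B}<1$ and the first identity in \eqref{eq:XB}. For the second, apply Gram--Schmidt to the columns of the stacked matrix $\binom{\bm X}{\I}$, whose Gram matrix is $\hat{\bm R}^H\hat{\bm R}$. The $k$-th residual has upper block $\Sg_{k-1}\bm x_k$ and squared norm $s_k$. Hence the upper block of the orthonormalized matrix is $\bm X\hat{\bm R}^{-1}=\bm B$. \qed

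\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
The policy consists of $J$ uplink steps. Let a subscript $n$ on a matrix denote its $n$-th row, and let node $n$ belong to class $j$. By \eqref{eq:echo}, $\sqrt M\bm X_n=\bm Z_n\bm C_j$. Lemma \ref{lem:cond} then gives
\begin{equation}\label{eq:row}
\bm Z_n=\bm Z_n\bm C_j\hat{\bm R}^{-1}\bm\Delta+\bm G_n+\bm E_n .
\end{equation}

\textbf{Moment bounds:} The matrix $\bm C_j\hat{\bm R}^{-1}\bm\Delta$ is strictly upper triangular, so
\[
\bm Z_n=(\bm G_n+\bm E_n)\sum_{i=0}^{J-1}(\bm C_j\hat{\bm R}^{-1}\bm\Delta)^i .
\]
Each entry of $\bm G_n+\bm E_n$ is conditionally Gaussian with mean zero and variance at most one. Also, $\nrm{\hat{\bm R}^{-1}}\le1$, and each moment of $\nrm{\bm\Delta}$ is bounded in $M$. Hence each moment of $\nrm{\bm Z_n}$ is bounded uniformly in $n$ and $M$. It follows that $\E\{\psi_n\}=O(1/M)$, and so $\bm E_n\to0$ in $L^2$.

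\textbf{Convergence:} Put $\bm Z_n^\circ=\bm G_n(\I+\bm A_j)$ and $\bm X_n^\circ=\bm Z_n^\circ\bm C_j/\sqrt M=\bm G_n\bm A_j\bm R/\sqrt M$. Then
\begin{equation}\label{eq:row0}
\bm Z_n^\circ=\bm Z_n^\circ\bm C_j\bm R^{-1}+\bm G_n .
\end{equation}
The rows of $\bm G$ are independent and $N=O(M)$. By Chebyshev's inequality,
\[
\I+(\bm X^\circ)^H\bm X^\circ\to\I+\bm R^H\bm S\bm R=\bm R^H\bm R
\]
in probability.

We show by induction on $k$ that the first $k$ entries of $\bm Z_n-\bm Z_n^\circ$ tend to zero in $L^2$. Such convergence is uniform in $n$, since the nodes of a class are exchangeable. Assume the claim for $k-1$. The first $k$ columns of $\bm X-\bm X^\circ$ involve only the first $k-1$ entries of each $\bm Z_n-\bm Z_n^\circ$. Their expected squared Frobenius norm is therefore $(N/M)\,o(1)=o(1)$. By continuity of the Cholesky factorization, the leading $k\times k$ block of $\hat{\bm R}$ tends in probability to that of $\bm R$. Also, $\bm\Delta\to\I$. Comparing entry $k$ of \eqref{eq:row} and \eqref{eq:row0} gives convergence in probability, and the moment bounds give convergence in $L^2$.

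Finally, $\bm h_n^H\bm w=\bm Z_n\al$ and $M\psi_n=\nrm{\bm Z_n\bm C_j}^2$. Thus
\[
\E\{|\bm h_n^H\bm w|^2\}\to\nrm{(\I+\bm A_j)\al}^2,\qquad M\E\{\psi_n\}\to\nrm{\bm A_j\bm R}_F^2 .
\]
Since $\bm R\bm R^H=(\I-\bm S)^{-1}$, we obtain $\Gamma_n\to\Phi_j$. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
We use a standard bound \cite{Vershynin}. There is an absolute constant $C$ such that, with probability at least $1-2e^{-t^2}$, all singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $C(\sqrt b+t)$ of $\sqrt a$. In particular, $\nrm{\bm H}^2/M$ is bounded in $L^2$. The constants below do not depend on the protocol or on $M$.

The zero matrices form a design, so $F_{\bm\theta}>0$. We may therefore assume that the left side of \eqref{eq:conv} is positive. Since $\sum_n|\bm h_n^H\bm w|^2\le\nrm{\bm H}^2$ and all $\theta_j,c_j$ are positive, this implies
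\begin{equation}\label{eq:psi}
\sum_n\E\{\psi_n\}=O(1).
\end{equation}
We will extract a design from each typical realization of the protocol.

\textbf{Step 1: Reduction to Lemma \ref{lem:cond}.} Represent each round by a probe step followed by an uplink step. In the probe step, take the normalized component of the probe orthogonal to the earlier vectors $\bm u_i$. If that component is zero, take any new direction. The observations of all nodes are then known linear combinations of the revealed vectors $\bm z_i$. Hence the next uplink vector has the required measurability, even when the observations are shared.

Add a last probe step for $\bm w$, so that $J=2T+1=o(M)$. Then $\bm H^H\bm w=\bm Z\al$ for a random unit vector $\al\in\mathbb C^J$. By \eqref{eq:Z} and \eqref{eq:psi}, $\E\{\nrm{\bm E}_F^2\}=O(J)=o(M)$. Chebyshev's inequality and a union bound over the $J$ steps give $\nrm{\bm\Delta-\I}\to0$ in probability. Since $\nrm{\bm B}<1$,
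\begin{equation}\label{eq:approx}
\nrm{\bm Z-\sqrt M\bm B-\bm G}/\sqrt M\to0\quad\text{in probability}.
\end{equation}

\textbf{Step 2: Triangular coordinates.} Fix a class $j$, and let a superscript $(j)$ denote restriction to its rows. For large $M$, we have $2J\le N_j$. For $k=1,\dots,J$, choose an $\mathcal F_{k-1}$-measurable unit vector $\bm e_k\in\mathbb C^{N_j}$ that is orthogonal to all $\bm e_i$ and $\bm g_i^{(j)}$ with $i<k$, and such that
\begin{equation}\label{eq:span}
\bm b_k^{(j)}\in{\rm span}\big(\bm e_1,\dots,\bm e_k,\bm g_1^{(j)},\dots,\bm g_{k-1}^{(j)}\big).
\end{equation}
This is possible because $\bm b_k$ is $\mathcal F_{k-1}$-measurable. Put
\[
\bm W_j=\big[\bm e_1,\dots,\bm e_J,\ \bm G^{(j)}/\sqrt{N_j}\big].
\]

We claim that $\nrm{\bm W_j^H\bm W_j-\I}\to0$ in probability. The first diagonal block of $\bm W_j^H\bm W_j$ is exactly $\I$. The second is within $o(1)$ of $\I$ in probability, since $\bm G^{(j)}$ is standard Gaussian and $J=o(N_j)$. In the off-diagonal block, $\bm e_i^H\bm g_k^{(j)}=0$ for $i>k$. For $i\le k$, these entries are i.i.d.\ $\CN(0,1)$ given $\mathcal F_{k-1}$. They therefore form the upper triangle of a $J\times J$ standard Gaussian matrix. By Jensen's inequality, its expected norm is at most that of the full matrix, which is $O(\sqrt J)=o(\sqrt{N_j})$. This proves the claim.

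Prepend $J$ zero columns to $\bm B$ and $J$ zero entries to $\al$, and call the results $\tilde{\bm B}$ and $\tilde\al$. By \eqref{eq:span}, there is a strictly upper triangular $2J\times2J$ matrix $\tilde{\bm A}_j$ such that
\begin{equation}\label{eq:WA}
\sqrt{M/N_j}\,\tilde{\bm B}^{(j)}=\bm W_j\tilde{\bm A}_j .
\end{equation}
Consequently,
\begin{equation}\label{eq:WA2}
\big(\sqrt M\bm B^{(j)}+\bm G^{(j)}\big)\al/\sqrt{N_j}=\bm W_j(\I+\tilde{\bm A}_j)\tilde\al .
\end{equation}

\textbf{Step 3: Comparison with a design.} Fix $\delta\in(0,1/4)$. Let $\mathcal G$ be the event that the quantity in \eqref{eq:approx} is at most $\delta$ and all singular values of all $\bm W_j$ lie in $[1-\delta,1+\delta]$. Its probability tends to one, uniformly over the protocols that satisfy \eqref{eq:psi}.

Put $\bm A_j=(1-2\delta)\tilde{\bm A}_j$. On $\mathcal G$ and for large $M$, \eqref{eq:WA} gives
\[
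\bm A_j^H\bm A_j\preceq\frac M{N_j}(\tilde{\bm B}^{(j)})^H\tilde{\bm B}^{(j)},\qquad c_j\bm A_j^H\bm A_j\preceq(\tilde{\bm B}^{(j)})^H\tilde{\bm B}^{(j)} .
\]
Summing the second inequality over $j$ gives $\bm S\preceq\tilde{\bm B}^H\tilde{\bm B}\prec\I$. Thus $(\tilde\al,\bm A_1,\dots,\bm A_m)$ is a design, and $\nrm{\bm A_j}\le c_j^{-1/2}$.

The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence \eqref{eq:XB} gives
\[
\frac M{N_j}\sum_{n\in\text{class }j}\psi_n=\frac M{N_j}\tr\big[\tilde{\bm B}^{(j)}(\I-\tilde{\bm B}^H\tilde{\bm B})^{-1}(\tilde{\bm B}^{(j)})^H\big]\ge\tr\big[\bm A_j(\I-\bm S)^{-1}\bm A_j^H\big].
\]
By \eqref{eq:WA2} and the bound on $\nrm{\bm A_j}$, we also have on $\mathcal G$
\[
\frac1{N_j}\sum_{n\in\text{class }j}|\bm h_n^H\bm w|^2\le\nrm{(\I+\bm A_j)\tilde\al}^2+O(\delta).
\]
Since $\psi_n\ge\phi\psi_n$, these two bounds imply that, on $\mathcal G$,
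\[
\sum_j\frac{\theta_j}{N_j}\sum_{n\in\text{class }j}\Big(\phi|\bm h_n^H\bm w|^2-\frac{M\psi_n}{\kappa_j}\Big)\le\phi F_{\bm\theta}+O(\delta).
\]
Outside $\mathcal G$, the left side is at most a constant times $\nrm{\bm H}^2/M$. By the Cauchy--Schwarz inequality, this contributes $o(1)$ to the expectation. Taking expectations and letting $\delta\to0$ proves \eqref{eq:conv}.

\textbf{Step 4: The region.} By Theorem \ref{th:ach} and a random choice among finitely many designs, each convex combination of design values is attained in the limit. Since $T\to\infty$, a diagonal argument extends this to all of $\mathcal R$.

Conversely, $\mathcal R$ is closed, convex and closed downward. A point outside it is therefore strictly separated from it by some $\bm\theta\ge0$. The set $\mathcal R$ is bounded above, because $\Phi_j\le(1+c_j^{-1/2})^2$. Hence a small perturbation makes all $\theta_j$ positive and preserves the separation. By \eqref{eq:conv}, such a point is not attainable. \qed

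\section{Proof of Theorem \ref{th:pilot}}\label{app:pilot}
\textbf{Proof of the first claim:} As in Appendix \ref{app:conv}, we may assume \eqref{eq:psi}. Use the notation \eqref{eq:b} for the $T$ uplink symbols. The algebraic identities \eqref{eq:XB} hold for any $T$.

In a pilot protocol, $\bm x_k$ is a function of what the E-AP already knows. Gaussian regression shows that the mean of $\bm H$ given $(\Omega,\bm y_1,\dots,\bm y_k)$ is
\[
\hat{\bm H}_k=\sum_{i\le k}\bm\nu_i\bm b_i^H,\qquad \bm\nu_i=(\bm y_i-\hat{\bm H}_{i-1}\bm x_i)/\sqrt{s_i}.
\]
Each $\bm\nu_i$ is $\CN(0,\I_M)$ and independent of the earlier observations. Given all observations, $(\bm H-\hat{\bm H}_T)^H\bm w\sim\CN(0,\Sg_T)$. The conditional mean of $\nrm{\bm H^H\bm w}^2$ is therefore at most $\nrm{\hat{\bm H}_T}^2+N$.

The matrices $\bm D_k=\hat{\bm H}_k^H\hat{\bm H}_k-M\sum_{i\le k}\bm b_i\bm b_i^H$ form a martingale with increments
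\[
\hat{\bm H}_{k-1}^H\bm\nu_k\bm b_k^H+\bm b_k\bm\nu_k^H\hat{\bm H}_{k-1}+(\nrm{\bm\nu_k}^2-M)\bm b_k\bm b_k^H .
\]
The conditional mean of the squared Frobenius norm of this increment is at most $6\nrm{\hat{\bm H}_{k-1}}_F^2\nrm{\bm b_k}^2+3M\nrm{\bm b_k}^4$.

Stop just before the predictable sum $\sum_i\nrm{\bm b_i}^2$ exceeds $L=M^{1/4}$. This sum is at most $\sum_n\psi_n$, so stopping occurs with probability $O(1/L)$. For the stopped process, Doob's inequality gives $\E\{\max_k\nrm{\hat{\bm H}_k}_F^2\}\le4ML$. Hence its final value satisfies $\E\{\nrm{\bm D}_F^2\}\le27ML^2=o(M^2)$.

With $\rho=\nrm{\bm B}^2$, it follows that $\nrm{\hat{\bm H}_T}^2/M-\rho\to0$ in probability. This also holds in $L^1$, since $\nrm{\hat{\bm H}_T}^2/M$ is bounded in $L^2$ by Jensen's inequality. By \eqref{eq:XB}, $\sum_n\psi_n\ge\rho/(1-\rho)$. Therefore,
\[
\bar\Gamma_1\le\E\Big\{\phi\Big[1+\frac MN\Big(\rho-\frac{\rho}{\kappa(1-\rho)}\Big)\Big]\Big\}+o(1).
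\]
The term in parentheses has maximum $([1-\kappa^{-1/2}]^+)^2$, at $\rho=[1-\kappa^{-1/2}]^+$. This proves the bound.

To attain it, let every node send the single symbol $\sqrt{\rho/(N(1-\rho))}$ with this $\rho$, and take $\bm w=\bm u_1$. By \eqref{eq:z}, each node has $\E\{|\bm h_n^H\bm w|^2\}=1+(M-1)\rho/N$. Its net gain thus tends to $F_{\rm pil}$.

\textbf{Proof of the second claim:} Take $J=2$ and $[\bm A]_{12}=a$. Then $\nrm{\I+\bm A}^2=1+a^2/2+a\sqrt{1+a^2/4}$, which gives the first inequality in \eqref{eq:two}. For $a>0$, this squared norm exceeds both $1+a^2$ and $1+a$. If $\kappa>1$, choose $ca^2=1-\kappa^{-1/2}$. Replacing the squared norm by $1+a^2$ then gives exactly $F_{\rm pil}$. If $\kappa\le1$, a small $a>0$ gives at least $1+a-O(a^2)>1=F_{\rm pil}$.

\textbf{Proof of the third claim:} For any design, put $t=\sqrt c\,\nrm{\bm A}<1$. Its value is at most $(1+t/\sqrt c)^2-t^2/(c\kappa(1-t^2))$. Its gap to $(1+c^{-1/2})^2$ is therefore at least $c^{-1/2}$ if $t\le1/2$. If $t>1/2$, the gap is at least
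\[
\frac{2(1-t)}{\sqrt c}+\frac1{8c\kappa(1-t)}\ge c^{-3/4}\kappa^{-1/2}.
\]

For the other direction, let $\bm P$ be the $J\times J$ upper shift matrix, with $J\ge2$. Take
\[
\bm A=\sqrt{\frac{1-J^{-2}}c}\;\frac{\bm P+\bm P^2}2,\qquad \alpha_k\propto\sin\frac{\pi k}{J+1}.
\]
Then $\al^H\bm P\al=\cos(\pi/(J+1))$. Extend $\al$ by zeros to a sequence on the integers. The triangle inequality for its shifts gives $1-\al^H\bm P^2\al\le4(1-\al^H\bm P\al)$. Hence
\[
\nrm{(\I+\bm A)\al}\ge\al^H(\I+\bm A)\al\ge1+c^{-1/2}-O(J^{-2}).
\]
The matrix $(\bm P+\bm P^2)/2$ is a submatrix of a $2J\times2J$ circulant with singular values $|\cos(\pi k/(2J))|$, $0\le k<2J$. Passing to a submatrix does not increase the ordered singular values. Thus $c\nrm{\bm A}^2<1$, and
\[
c\,\tr\big[\bm A^H\bm A(\I-c\bm A^H\bm A)^{-1}\big]\le J^2+\sum_{k=1}^{2J-1}\frac1{\sin^2(\pi k/(2J))}=O(J^2).
\]
The gap is therefore $O(J^{-2}+J^2/\kappa)$. Choosing $J=\lceil\kappa^{1/4}\rceil$ completes the proof. \qed

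\section{Proof of Theorem \ref{th:sparse}}\label{app:sparse}
\textbf{Proof of the first claim:} Write $\kappa=\kappa_n$ and $r=\nrm{\bm h_n}^2/M$. We may assume $\E\{\psi_n\}<\infty$. Given $\bm H$, let $P$ be the law of the transcript $(\Omega,\bm y_1,\dots,\bm y_T)$. Let $P^0$ be its law when the term $\bm h_nx_{k,n}$ is removed from every $\bm y_k$ and all decision rules are unchanged. The law $P^0$ does not depend on $\bm h_n$.

By the chain rule for relative entropy,
\[
D(P\Vert P^0)=\sum_k\E\{\nrm{\bm h_nx_{k,n}}^2\mid\bm H\}=rM\,\E\{\psi_n\mid\bm H\}.
\]
For a bounded function $Y$ of the transcript, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\E\{Y\mid\bm H\}\le rM\,\E\{\psi_n\mid\bm H\}+\ln\E^0\{e^Y\mid\bm H\}.
\end{equation}

Let $\Lambda(s)=\ln\E\{e^{sMV}\}$, where $V\sim{\rm Beta}(1,M-1)$. This function is convex, with $\Lambda(0)=0$ and $\Lambda(s)\le sM$ for $s\ge0$. Moreover,
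\[
\E\{V^k\}=\frac{k!}{M(M+1)\cdots(M+k-1)}\le\frac{k!}{M^k},
\]
so $\Lambda(s)\le-\ln(1-s)$ for $0\le s<1$.

Apply \eqref{eq:DV} to $Y=\phi\big(\kappa r|\bm h_n^H\bm w|^2-\Lambda(\kappa r^2)\big)$. Condition on $r$ and on the other channels. Under $P^0$, the direction of $\bm h_n$ is uniform and independent of $(\phi,\bm w)$, so $|\bm h_n^H\bm w|^2$ is distributed as $rMV$. Averaging $e^Y$ over this direction gives
\[
\exp\big(\Lambda(\phi\kappa r^2)-\phi\Lambda(\kappa r^2)\big)\le1 .
\]
By Jensen's inequality, the last term of \eqref{eq:DV} has a nonpositive average over the direction. Dividing by $\kappa r$ and taking expectations gives
\[
\Gamma_n\le\E\big\{\phi\,\Lambda(\kappa r^2)/(\kappa r)\big\}.
\]
For any $\delta>0$ with $\kappa(1+\delta)^2<1$, this implies
\[
\Gamma_n\le q(1+\delta)\,\gamma\big(\kappa(1+\delta)^2\big)+\E\{Mr\,\mathbf 1(r>1+\delta)\}.
\]
Take $\delta=M^{-1/3}$. Since $Mr\sim{\rm Gamma}(M,1)$, the last term tends to zero by the Chernoff bound.

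\textbf{Proof of the second claim:} All $c_j$ are zero, so $\bm S=0$ and $\bm R=\I$. Fix a class, and put $p_k=\tilde\kappa/(J-\tilde\kappa(J-k))$ for $1\le k\le J$. The rule \eqref{eq:rule} has $[\bm C]_{ik}=p_{k-1}$ for $i<k$. It arises from the design matrix $\bm A=(\I-\bm C)^{-1}-\I$.

The partial sums $Q_k$ of the limiting row $\bm Z_n^\circ$ in \eqref{eq:row0} satisfy $Q_1=g_1$ and $Q_k=(1+p_{k-1})Q_{k-1}+g_k$, where the $g_k$ are i.i.d.\ $\CN(0,1)$. The limiting harvested gain is $\E\{|Q_J|^2\}/J$. The limit of $M\E\{\psi_n\}$ is $\sum_{k\ge2}p_{k-1}^2\E\{|Q_{k-1}|^2\}$. Since $p_k=p_{k-1}/(1+p_{k-1})$,
\[
p_k\E\{|Q_k|^2\}-p_{k-1}^2\E\{|Q_{k-1}|^2\}=p_{k-1}\E\{|Q_{k-1}|^2\}+p_k .
\]
Sum this identity over $k=2,\dots,J$, use $p_J=\tilde\kappa/J$, and divide by $\tilde\kappa$. We obtain
\[
\frac{\E\{|Q_J|^2\}}J-\frac1{\tilde\kappa}\sum_{k\ge2}p_{k-1}^2\E\{|Q_{k-1}|^2\}=\frac1{\tilde\kappa}\sum_{k=1}^Jp_k=\gamma_J(\tilde\kappa).
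\]
The claim follows from Theorem \ref{th:ach} and $\kappa\ge\tilde\kappa$. \qed

\section{Proofs of Lemma \ref{lem:real} and Theorem \ref{th:net}}\label{app:net}
\textbf{Proof of Lemma \ref{lem:real}:} We first cap the signaling energy. Let each node fall silent from the first symbol that would raise its $\psi_n$ above $L$. Nothing changes when the original values satisfy $\max_i\psi_i\le L$. The loss in $\Gamma_n$ is therefore at most
\[
\E\big\{(\nrm{\bm h_n}^2+ML/\kappa_n)\,\mathbf 1(\max_i\psi_i>L)\big\}.
\]
Each $\psi_i$ is integrable because $\Gamma_i>0$, so this loss vanishes as $L\to\infty$. Fix $L$ so that $q\omega_n\Gamma_n>d_n$ still holds for all $n$. A node now spends at most some constant $b_0$ in a slot.

If any battery is below $b_0$, declare an \emph{alarm}. The whole slot is then used for a fixed beam, with no signaling and no data. Otherwise, draw the action of the stationary data policy. With probability $\tau$, apply its powers and rates for the whole slot. If the slot is not used for data, run the capped protocol with probability $q/(1-\E\{\tau\})$, and stay idle otherwise. This policy obeys the battery constraint. Without an alarm, it preserves the mean flows and data energies and has duty $q$.

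In both cases, the increment of each battery level $B_n(t)$ is at least $-b_0$. Its conditional mean is bounded below by a positive constant, and its conditional second moment is bounded. Hence, for some small $\lambda>0$ and some $\varrho<1$,
\[
\E\{e^{-\lambda B_n(t+1)}\}\le\varrho\,\E\{e^{-\lambda B_n(t)}\}.
\]
The probability of an alarm in slot $t$ is thus at most $Ne^{\lambda b_0}\varrho^t$. There are finitely many alarms almost surely, and the long-run duty is $q$.

Each queue satisfies $U(t)\le Ct$. Squaring \eqref{eq:queue} and using the strict flow inequalities, we obtain constants $\epsilon,C'>0$ such that
\[
\E\{U(t+1)^2\}-\E\{U(t)^2\}\le C'-2\epsilon\,\E\{U(t)\}+C't\varrho^t .
\]
Summing over $t$ proves stability. \qed

\textbf{Proof of Theorem \ref{th:net}:} The sets $\mathcal D_M$ and $\{(q,q\bm f):q\ge0,\ \bm f\in\mathcal V_M\}$ are convex. We can therefore mix any triple $(q,\bm d,\bm f)$ with the triple of the slack condition, by taking a convex combination of the vectors $(q,\bm d,q\bm f)$.

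For the upper bound, fix $\epsilon\in(0,1)$. Take a feasible triple in \eqref{eq:prog} with $q\le q^\star_M+\epsilon$, and mix in the slack triple with weight $\epsilon$. The result has strict flow inequalities and satisfies
\[
\epsilon\epsilon_0\le q'\le q^\star_M+2\epsilon,\qquad d'_n/\omega_n+\epsilon\epsilon_0\le q'f'_n\quad\forall n .
\]
Since $d'_n$ is bounded, we may take $\bm f'$ bounded by a constant that depends on $\epsilon$ but not on $M$.

For large $M$, some mixture of echo policies has $\Gamma_n>f'_n-\epsilon\epsilon_0$ for all $n$. In the sparse regime, this follows from part 2 of Theorem \ref{th:sparse} with a large fixed $J$. In the dense regime, it follows from Theorem \ref{th:conv} applied to a finite net of the compact set $\mathcal R\cap[0,\infty)^m$. Lemma \ref{lem:real} now gives $q^{\rm opt}_M\le q^\star_M+2\epsilon$.

For the lower bound, take a stabilizing policy with long-run duty at most $q^{\rm opt}_M+1/M$. By stability, the total expected backlog is bounded along some sequence of horizons. Along a subsequence, the time averages of the expected duty, data fraction, flows and data energies converge. By \eqref{eq:queue}, the limiting flows satisfy the flow inequalities.

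In each slot, the conditional law of the data action given $\zeta(t)$ defines a stationary data policy with the same means. The set of mean vectors of stationary data policies is compact and convex, because it is the integral of a bounded set-valued map with compact convex values \cite{Aumann}. The limit therefore gives a pair $(q,\bm d)\in\mathcal D_M$ with $q\le q^{\rm opt}_M+1/M$.

Now choose a horizon at which the averages are within $1/M$ of their limits. Choosing a slot uniformly from this horizon, and placing its index and its past in $\Omega$, defines a single protocol. Its duty is $q+O(1/M)$. The batteries start empty and never become negative, so $\Gamma_n\ge0$ and $\omega_n\Gamma_n\ge d_n-1/M$.

In the sparse regime, part 1 of Theorem \ref{th:sparse} gives $d_n/\omega_n\le q\gamma(\kappa_n)+o(1)$ for all nodes with $\kappa_n<1$.

In the dense regime, replace $\bm d$ by its class averages, which keeps $(q,\bm d)$ in $\mathcal D_M$. The vectors $(q,\bar\Gamma_1,\dots,\bar\Gamma_m)$ are nonnegative and bounded in $M$. By \eqref{eq:conv} and Step 4 of Appendix \ref{app:conv}, each of their limit points has the form $(\bar q,\bar q\bm f)$ with $\bm f\in\mathcal R\cap[0,\infty)^m$. This includes the case $\bar q=0$, where \eqref{eq:conv} forces the limiting gains to vanish. Hence $d_n/\omega_n\le qf_n+o(1)$ for all $n$ and some $\bm f\in\mathcal V_M$.

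In both regimes, let $\delta_M>0$ bound the error terms, with $\delta_M\to0$. Mixing in the slack triple with weight $\delta_M/\epsilon_0$ removes these errors and makes the duty positive. In the sparse regime, the constraints of the nodes with $\kappa_n\ge1$ are then met by taking $f_n$ large. The resulting triple is feasible in \eqref{eq:prog}, so
\[
q^\star_M\le q^{\rm opt}_M+1/M+\delta_M/\epsilon_0 .
\]
This completes the proof. \qed

\end{document}
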